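\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\dE}{\dim_E}
\newcommand{\dL}{\dim_L}
\newcommand{\act}{\tilde{\Theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\soa}{\mathrm{soa}}
\newcommand{\Rdet}{\mathcal{R}_{\mathrm{det}}}
\newcommand{\Rrand}{\mathcal{R}_{\mathrm{rand}}}

\title{\bf On the Minimax Regret of Policy Space Generalization\\ in Deterministic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in deterministic systems when the agent knows only that the unique optimal policy belongs to a given policy space. Mou, Wen and Chen bounded the regret by $O(HD)$, where $H$ is the horizon and $D$ is the eluder dimension of the space. Their lower bound has no factor of $H$ and involves the smaller Littlestone dimension $d$.

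For two actions and deterministic agents, we show that the worst-case regret is $\Theta(Hd/\log^2H+D)$, under mild restrictions on the ranges of $d$ and $D$. The horizon therefore multiplies only the Littlestone dimension, and as a function of $H$ and $D$ alone the earlier bound can be improved by a factor of order exactly $\log^2H$. Randomized agents can save at most another factor of order $\log^2H$. We also show that the earlier Littlestone lower bound, as stated, fails for threshold policies.
\end{abstract}

\section{Introduction}

Policy search is attractive in large reinforcement learning (RL) problems because it asks for little prior knowledge. The agent models neither the dynamics nor the values, and relies on a policy space to carry information between states. This has a cost. A policy space says which action is best but not by how much, so two actions can be compared reliably only after the decisions that follow them are understood.

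Mou, Wen and Chen~\cite{mou} overcame this difficulty for policy spaces of small eluder dimension $D$. In a deterministic system with horizon $H$ and returns in $[0,1]$, their algorithm has regret $O(HD)$. It may spend $H$ episodes finding a decision with no uncertainty after it, and it then eliminates one action. Their lower bound is at most linear in the Littlestone dimension $d\le D$. Two questions remain:
\begin{enumerate}
\item Is the factor of $H$ necessary, or does it come from the depth-first search?
\item Does the regret scale with the eluder dimension or with the Littlestone dimension?
\end{enumerate}

We answer both. For two actions the results are as follows.
\begin{itemize}
\item For every policy space there is a deterministic algorithm with regret $O(Hd/\log^2H+D)$ (Theorem~\ref{thm:upper}).
\item On \emph{every} policy space of VC dimension $v$, with $\log H\le v\le 2^{H/2}$, deterministic algorithms have regret $\Omega(Hv/\log^2H)$ and randomized algorithms have regret $\Omega(Hv/\log^4H)$ (Theorems~\ref{thm:det} and~\ref{thm:rand}).
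\item The additive term is also necessary. For deterministic algorithms, the worst case over spaces with given $d$ and $D$ is $\Theta(Hd/\log^2H+D)$ in the range specified in Corollary~\ref{cor:minimax}. With only $D\le 2^{H/2}$ given, it is $\Theta(\min\{2^D,HD/\log^2H\})$.
\end{itemize}
Theorems~\ref{thm:upper} and~\ref{thm:det} hold for any number $A$ of actions, with $\log H$ replaced by $\max\{1,\log_AH\}$.

These results should be compared with those for value functions. Wen and Van Roy~\cite{wen} showed that if $Q^*$ lies in a known class, then the number of suboptimal episodes in a deterministic system is at most the eluder dimension~\cite{russo} of that class, whatever the horizon. Nothing similar holds for policies. At long horizons, every finite two-action policy space costs a deterministic agent a constant fraction of what it costs to try each policy once (Proposition~\ref{prop:long}).

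The closest work is~\cite{mou}. We take from it the model, the idea of working at the deepest uncertain state, and the argument that charges eliminations to the eluder dimension. Our algorithm differs in that it also learns from the episodes spent descending. Each comparison made on the way down shows that some sequence of actions contains a mistake, and suitably chosen sequences force the Littlestone dimension to fall quickly once they are resolved. Our lower bounds show that little more can be learned from these episodes. We also correct~\cite[Theorem~3]{mou}: under the uniqueness assumption of that paper, thresholds on the line have infinite Littlestone dimension but regret at most $H(H+1)$ (Proposition~\ref{prop:threshold}).

\subsection{Preliminaries and Problem Setup}

A deterministic system has horizon $H$, a fixed initial state, an action set $\cA=\{0,\dots,A-1\}$ with $A\ge2$, and unknown deterministic transitions and rewards. The total reward of every episode lies in $[0,1]$. A \emph{node} is a reachable pair $z=(s,h)$ of a state and a time $h\in[H]$, and $h$ is its \emph{depth}. The agent can return to a visited node by repeating the actions that led there.

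On arriving at $z$ the agent observes it, together with a feature $\phi(z)\in\cC$. It knows a policy space $\Theta$, which indexes distinct maps $\mu_\theta:\cC\to\cA$. Taking $\phi(z)=z$ gives policies defined directly on states. We use the standing assumption of~\cite{mou}.

\begin{assumption}\label{ass}
At every node $z$, the function $Q^*(z,\cdot)$ has a unique maximizer $\mu_*(z)$. There is $\theta^*\in\Theta$ with $\mu_*(z)=\mu_{\theta^*}(\phi(z))$ for all $z$.
\end{assumption}

The regret over $T$ episodes is $T$ times the optimal return minus the reward collected. Let $\Rdet(\Theta,H)$ be the infimum, over deterministic algorithms, of the supremum of the regret over all $T$ and all systems satisfying Assumption~\ref{ass}. Deterministic algorithms are also the class used in the minimax formulation of~\cite{mou}. Let $\Rrand(\Theta,H)\le\Rdet(\Theta,H)$ be the same quantity for randomized algorithms and expected regret.

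Logarithms are to base two, except for $\ln$. The letters $c$ and $H_0$ denote positive universal constants, and
\[
\lambda:=\max\{1,\ \log H/\log A\}.
\]

\subsection{Additional related works}

Foster et al.~\cite{foster} use a policy eluder dimension for contextual bandits, and Li et al.~\cite{li22} relate it to the star number and the threshold dimension. Exponential lower bounds for policy learning appear in~\cite{kal,du,kls}. They do not address the factor of $H$ in $O(HD)$. In the agnostic setting, Jia et al.~\cite{jia} characterize learnability in deterministic systems by the spanning capacity, which can be exponential in $D$. Recent work~\cite{li26} gives sharp rates in terms of that capacity for stochastic systems. It includes a cost linear in $N$ for $N\le H$ stopping rules, but these rules have eluder dimension of order $N$. Under Assumption~\ref{ass} in deterministic systems, we know of no earlier improvement on $O(HD)$ for general policy spaces, and of no earlier lower bound exceeding $O(D)$.

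We use several ideas from online learning. The standard optimal algorithm is due to Littlestone~\cite{littlestone}, and experts that override it in a few positions are due to Ben-David, P\'al and Shalev-Shwartz~\cite{bps}. Multiclass versions of both are in~\cite{daniely}. Feedback saying only that one of several predictions was wrong is the delayed, ambiguous reinforcement of Auer and Long~\cite{auer}. Voting within a round, and an adversary that discards only the hypotheses agreeing with a whole round, are known techniques in that model~\cite{auer,feng}. In our problem the rounds have variable lengths and compete for a total depth of $H$. The factor $\log^2H$ comes from that constraint.

\section{Combinatorial dimensions of a policy space}

\begin{definition}[Eluder dimension~\cite{mou}]
A triple $(x,a,a')\in\cC\times\cA^2$ with $a\ne a'$ distinguishes $\theta$ and $\theta'$ if $\{\mu_\theta(x),\mu_{\theta'}(x)\}=\{a,a'\}$. The dimension $\dE(\Theta)$ is the largest length of a sequence of triples in which each triple distinguishes some pair that no earlier triple distinguishes.
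\end{definition}

We treat the pair as unordered, as the examples of~\cite{mou} do. The proof of Theorem~\ref{thm:upper} also applies to the ordered reading. For $A=2$, the eluder dimension is the length of the longest sequence of features, each of which refines the partition of $\Theta$ induced by its predecessors. Splitting $\Theta$ recursively on features therefore gives a binary tree of depth at most $\dE(\Theta)$, and
\begin{equation}\label{eq:size}
\log|\Theta|\le\dE(\Theta)\le|\Theta|-1\qquad(A=2).
\end{equation}

\begin{definition}[Littlestone dimension~\cite{littlestone,daniely}]
Consider complete binary trees in which each internal vertex carries a feature and its two outgoing edges carry distinct actions. For $U\subseteq\Theta$, the dimension $\dL(U)$ is the largest depth of such a tree in which every path from the root to a leaf agrees with some policy in $U$. We set $\dL(\varnothing)=-1$.
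\end{definition}

\begin{definition}[Shattering]
$\Theta$ shatters a set of $v$ features if it realizes all $A^v$ assignments of actions to them. For $A=2$, the largest such $v$ is the VC dimension.
\end{definition}

We have $v\le\dL(\Theta)\le\dE(\Theta)$. For the second inequality, fix a path in the tree and compare a policy that follows it with policies that leave it at each successive vertex.

For a labeled sequence $Y=((x_1,y_1),\dots,(x_n,y_n))$, let $U[Y]$ be the set of policies in $U$ that agree with it. Let $\soa(U,x)$ be the smallest action $a$ maximizing $\dL(U[(x,a)])$. If $0\le\dL(U)<\infty$, every other action lowers the dimension, since otherwise two trees could be joined into a deeper one. Call an index $i$ a \emph{deviation} of $Y$ if $y_i\ne\soa(U[Y_{<i}],x_i)$. Then
\begin{equation}\label{eq:dev}
U[Y]\neq\varnothing\quad\Longrightarrow\quad\dL(U[Y])\le\dL(U)-\#\{\text{deviations of }Y\}.
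\end{equation}

\subsection{Examples}

\begin{example}[Linear functions over $\mathbb F_2$]
Linear functions on $\mathbb F_2^D$ have $\dE=\dL=D$ \cite[Proposition~2]{mou} and shatter a basis. The bounds of~\cite{mou} leave a factor of $H$ open for this space. For $H\ge H_0$ and $2\le D\le2^{H/2}$, our results give $\Rdet=\Theta(\min\{2^D,HD/\log^2H\})$.
\end{example}

\begin{example}[Decision trees]
Binary decision trees of constant depth $q$ on $n$ variables have $\dE=O(n^q)$ \cite[Example~4]{mou}, so the earlier regret bound is $O(Hn^q)$. Since $\dL\le\log|\Theta|=O(\log n)$, Theorem~\ref{thm:upper} gives $O(H\log n/\log^2H+n^q)$.
\end{example}

\begin{example}[Lookup tables]\label{ex:table}
The space of all maps from $v$ features to $\cA$ has $\dL=v$ and $\dE\le v\binom A2$. For $H\ge H_0$, $A\le H^{1/3}$ and $\lceil\lambda\rceil<v\le2^{H/2}$, Theorems~\ref{thm:upper} and~\ref{thm:det} give $\Rdet=\Theta(Hv\log^2A/\log^2H)$. The logarithmic saving thus disappears when $A$ is a power of $H$.
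\end{example}

\section{Low-regret Learning with an Additive Eluder Term}

We first describe the algorithm and then state its guarantee.

\subsection{A policy elimination algorithm}

The agent keeps an active space $\act$, initially $\Theta$. An action is \emph{active} at a node if some policy in $\act$ takes it there. A node is \emph{open} if it has at least two active actions and \emph{settled} otherwise. To \emph{eliminate} an action at a node is to delete from $\act$ all policies that take it there.

A \emph{predictor} $\sigma$ receives features one at a time and answers each with an action. We write $\sigma(x)$ for its answer when $x$ is the first feature it receives. The predictor $\mathrm{SOA}_U$ answers $b_i=\soa(U[(x_1,b_1),\dots,(x_{i-1},b_{i-1})],x_i)$, so it treats its own earlier answers as correct.

All interaction takes place in Algorithm~\ref{alg:probe}, a call to which is a \emph{probe}. A probe returns a \emph{segment}, which is a list of nodes on which the given predictor makes at least one mistake. It does not reveal where the mistake is.

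\begin{algorithm}[htb]
\caption{Probe with predictor $\sigma$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE While no visited node is open, play an episode with any policy in $\act$.
\STATE Let $z$ be a deepest visited open node, and choose two active actions at $z$. For each of them, play an episode that goes to $z$ and takes that action. After $z$, take the active action at settled nodes, and take an active action other than $\sigma(\phi(z'))$ at each open node $z'$.
\STATE If neither episode met an open node after $z$, eliminate at $z$ the action with the smaller return from $z$ (either one in a tie), and go to line 1.
\STATE Let $w$ be a deepest open node met in the two episodes. In an episode that met $w$, let $a$ be the action taken there and $q$ the return from $w$ onward.
\STATE Play an episode that goes to $w$. From $w$ onward, let $\sigma$ act at the open nodes, showing it only their features, and take the active action at settled nodes. Let $S$ be the list of these open nodes and $q'$ the return from $w$ onward.
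\STATE If $q'\ge q$, eliminate $a$ at $w$ and go to line 1. Otherwise return $S$.
\end{algorithmic}
\end{algorithm}

Long segments are useful because they move the search toward depth $H$. Short segments are useful in another way. For $U\ni\theta^*$, call a set of nodes a \emph{$j$-certificate for $U$} if the policies of $U$ that agree with $\mu_*$ on it have Littlestone dimension at most $\dL(U)-j$. Set
\[
k:=\max\Big\{1,\Big\lfloor\frac{\log H}{3\log(8A)}\Big\rfloor\Big\},\qquad K:=k^2,\qquad
M:=\begin{cases}(8A)^{2k},&k\ge2,\\1,&k=1.\end{cases}
\]
Then $k\ge\lambda/24$. Also $K^2M\le H$, because $k^4\le(8A)^k$.

For $2\le j\le K$, Lemma~\ref{lem:tester} below constructs a rule for choosing predictors, called the \emph{$(U,j)$-tester}. Its first $M$ segments of length at most $K/j$ form a $j$-certificate for $U$. For $j\in\{1,K+1\}$, we let the tester always choose $\mathrm{SOA}_U$. Algorithm~\ref{alg:main} adjusts $j$ to the segment lengths that the system produces.

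\begin{algorithm}[htb]
\caption{Policy elimination with certificates}\label{alg:main}
\begin{algorithmic}[1]
\STATE Begin a \emph{phase}: set $U:=\act$, $r:=\dL(U)$ and $j:=1$. Whenever a probe below returns with $\dL(\act)<r$, abandon the phase and begin a new one.
\LOOP
\STATE Begin a \emph{block at level $j$}, with a fresh $(U,j)$-tester.
\FOR{$2M$ iterations}
\STATE (\emph{Test}) Probe with the tester's predictor, and give the segment to the tester.
\STATE (\emph{Seal}) Probe with $\mathrm{SOA}_U$.
\ENDFOR
\STATE If $j=1$, or if at least $M$ tests returned segments of length at most $K/j$, the block \emph{succeeds} and $j:=j+1$. Otherwise it \emph{fails} and $j:=j-1$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Segments are nonempty, so a block at level $K+1$ always fails and $1\le j\le K+1$ throughout. The seals preserve the progress in depth: the search cannot retreat past a seal without lowering the Littlestone dimension.

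\subsection{Regret guarantees}

\begin{theorem}\label{thm:upper}
Let $d=\dL(\Theta)$ and $D=\dE(\Theta)<\infty$. Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} plays at most $36D+128Hd/k^2$ suboptimal episodes. In particular,
\[
\Rdet(\Theta,H)=O\Big(\frac{Hd}{\lambda^2}+D\Big).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-upper}. It views a run inside an $H\times d$ rectangle whose axes are depth and Littlestone dimension. A typical test in a failed block at level $j$ advances the depth by more than $K/j$, and this advance cannot be undone until the dimension has dropped by $j-1$. Each such test therefore uses an area of order $K$.

The theorem concerns regret only. The algorithm evaluates Littlestone dimensions, and we do not claim that it is computationally efficient.

\section{Minimax Lower Bounds}

\subsection{The horizon factor}

\begin{theorem}\label{thm:det}
Let $H\ge H_0$, and let $\Theta$ shatter $v$ features, where $2\le v\le2^{H/2}$. Then
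\[
\Rdet(\Theta,H)\ge c\min\Big\{A^{v-1},\ \frac{Hv}{\lambda^2}\Big\}.
\]
\end{theorem}

The proof, in Section~\ref{sec:proof-det}, builds the system in response to the agent's actions. It therefore says nothing about randomized agents, which need a different construction.

\begin{theorem}\label{thm:rand}
Let $A=2$ and $H\ge H_0$, and let $\Theta$ shatter $v$ features, where $6\le v\le2^{H/2}$. Then
\[
\Rrand(\Theta,H)\ge c\min\Big\{2^{v},\ \frac{Hv}{\log^4H}\Big\}.
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-rand}. In both theorems the difficulty is that Assumption~\ref{ass} holds at every node, including nodes far from the optimal path. Rewards throughout the system must be consistent with $\theta^*$, while the rewards that the agent actually sees must conceal it.

\subsection{The minimax rate}

The additive term follows from the standard construction of one rewarding leaf in a tree~\cite{kal,du}, adapted to make the optimal policy unique.

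\begin{proposition}\label{prop:additive}
Let $A=2$ and $2\le D\le\sum_{i\le d}\binom Hi$. There is a policy space with $\dL\le d$, $\dE\le D$ and $\Rrand\ge\lfloor D/2\rfloor/4$.
\end{proposition}

\begin{corollary}\label{cor:minimax}
Let $A=2$ and $H\ge H_0$. Up to universal constant factors, the following hold.
\begin{enumerate}
\item[(a)] If $\log H\le d\le2^{H/2}$ and $d\le D\le\sum_{i\le d}\binom Hi$, then
\[
\sup_{\dL(\Theta)\le d,\ \dE(\Theta)\le D}\Rdet(\Theta,H)\asymp\frac{Hd}{\log^2H}+D.
\]
\item[(b)] If $2\le D\le2^{H/2}$, then
\[
\sup_{\dE(\Theta)\le D}\Rdet(\Theta,H)\asymp\min\Big\{2^D,\ \frac{HD}{\log^2H}\Big\}.
\]
\end{enumerate}
In the range of (a), the supremum of $\Rrand$ is at least $c(Hd/\log^4H+D)$.
\end{corollary}

\subsection{Long horizons and large Littlestone dimension}

The term $2^D$ in part (b) reflects a phenomenon common to all finite policy spaces.

\begin{proposition}\label{prop:long}
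Let $A=2$, $3\le|\Theta|<\infty$ and $D=\dE(\Theta)$. Then
\[
\Rdet(\Theta,H)\ge\tfrac12\min\{\lceil|\Theta|/2\rceil-1,\ \lfloor H/D\rfloor\}.
\]
Consequently $\Rdet(\Theta,H)\asymp|\Theta|$ whenever $H\ge D|\Theta|$.
\end{proposition}

It is natural to ask whether the Littlestone dimension can replace $v$ in Theorem~\ref{thm:det}. It cannot.

\begin{proposition}\label{prop:threshold}
For $\cC=\Theta=\mathbb R$ and $\mu_\theta(x)=\mathbf 1\{x\ge\theta\}$, we have $\dL(\Theta)=\infty$ and $\Rdet(\Theta,H)\le H(H+1)$.
\end{proposition}

Theorem~3 of~\cite{mou} asserts regret at least $(\min\{\dL(\Theta),2^H,T\}-1)/4$ for every policy space. Proposition~\ref{prop:threshold} contradicts this under Assumption~\ref{ass}, although not if ties between actions are allowed. The proof in~\cite{mou} gives higher rewards to leaves visited later, and infers that the action tried second at each node is optimal. That inference fails when the agent later returns to the subtree of the action it tried first.

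\section{Proofs}

This section proves the three theorems. The propositions and the corollary are proved in the Appendix.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

Number the probes that return by $t=1,2,\dots$. Let $S_t$ be the segment of probe $t$, let $h_t$ be the depth of its first node, and let $\act_t$ be the active space when it returns. An \emph{attempt} is a pass through Algorithm~\ref{alg:probe} from line 1 to the next elimination or return.

\begin{lemma}\label{lem:probe}
For any choice of predictors, the following hold.
\begin{enumerate}
\item[(a)] $\theta^*$ is never removed from $\act$, and there are at most $D$ eliminations.
\item[(b)] Every suboptimal episode belongs to an attempt, and each attempt has at most four of them.
\item[(c)] The predictor of probe $t$ differs from $\mu_*$ at some node of $S_t$.
\item[(d)] If $t<u$ and $h_u\le h_t$, then every node of $S_t$ is settled under $\act_u$.
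\item[(e)] If $\act_{t+1}=\act_t$, then $h_{t+1}\ge h_t+|S_t|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tester}
Let $\theta^*\in U\subseteq\Theta$ and $2\le j\le K$. There is a deterministic rule that chooses each predictor from $U$, $j$ and the segments returned for its earlier predictors, such that the nodes of its first $M$ segments of length at most $K/j$ form a $j$-certificate for $U$.
\end{lemma}

These lemmas are proved in Sections~\ref{sec:probe} and~\ref{sec:tester}. We now deduce the theorem.

The segment of a seal is a $1$-certificate for $U$. Indeed, label it by $\mu_*$. The first mistake of $\mathrm{SOA}_U$ exists by Lemma~\ref{lem:probe}(c) and is a deviation, so~\eqref{eq:dev} applies. Together with Lemma~\ref{lem:tester}, this shows that the segments of a successful block at any level $j$ contain a $j$-certificate. Since $\theta^*$ stays active, all active policies agree with $\mu_*$ at settled nodes. Hence, for $\act\subseteq U$,
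\begin{equation}\label{eq:cash}
\text{all nodes of a $j$-certificate for $U$ are settled}\quad\Longrightarrow\quad\dL(\act)\le\dL(U)-j.
\end{equation}

From now on, the probe that causes a phase to be abandoned is not regarded as belonging to it, and blocks are complete unless stated otherwise. Every probe $u$ belonging to a phase with parameter $r$ then has $\dL(\act_u)=r$. By Lemma~\ref{lem:probe}(d) and~\eqref{eq:cash},
\begin{equation}\label{eq:seal}
h_u>h_s\qquad\text{if $s$ is a seal and $u>s$ belongs to the same phase.}
\end{equation}

Call a failed block at level $j$ \emph{covered} if a later block of the same phase succeeds at level $j-1$. Let $F$ be the number of covered blocks. Call a test $t$ \emph{good} if it lies in a covered block, its segment has length greater than $K/j$ where $j$ is the level of that block, and $\act_{t+1}=\act_t$. Every failed block has more than $M$ tests of that length, and the last condition fails for at most $D$ indices $t$. Thus
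\begin{equation}\label{eq:good}
MF\le D+\#\{\text{good tests}\}.
\end{equation}

\paragraph{Packing the good tests.}
To a good test $t$ at level $j$, in a phase with parameter $r$, assign the rectangle
\[
B_t:=\{h_t,\dots,h_{t+1}-1\}\times\{r-j+2,\dots,r\}.
\]
Here $j\ge2$, because the block failed. The later successful block contains a $(j-1)$-certificate, so $r\ge j-1$ and $B_t\subseteq[H]\times[d]$. By Lemma~\ref{lem:probe}(e),
\[
|B_t|\ge|S_t|(j-1)>K(j-1)/j\ge K/2.
\]

We claim that these rectangles are disjoint. Let $t<t'$ be good tests whose depth intervals intersect. Then $h_{t'}<h_{t+1}$. Probe $t+1$ is a seal, so~\eqref{eq:seal} shows that $t'$ belongs to a later phase. By~\eqref{eq:seal} again, every probe $u$ in the successful block covering $t$ has
\[
u<t'\qquad\text{and}\qquad h_u>h_{t+1}>h_{t'}.
\]
Lemma~\ref{lem:probe}(d) shows that all segments of that block are settled under $\act_{t'}$. By~\eqref{eq:cash}, $\dL(\act_{t'})\le r-j+1$. The second coordinates of $B_{t'}$ therefore lie below those of $B_t$, which proves the claim.

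There are consequently at most $2Hd/K$ good tests, and~\eqref{eq:good} gives
\begin{equation}\label{eq:F}
MF\le D+2Hd/K.
\end{equation}

\paragraph{Counting all probes.}
Between two failures at level $j$ in one phase, there is a success at level $j-1$. So a phase has at most $K$ uncovered failures, one for each level $2,\dots,K+1$. Since the level starts at $1$ and never exceeds $K+1$, successes outnumber failures in a phase by at most $K$.

A block has $4M$ probes. The incomplete block of a phase, including the probe that ends the phase, has at most $4M$. When $\dL(\act)=0$ no node is open and no probe returns, so at most $d$ phases contribute. By~\eqref{eq:F} and $KM\le H/K$, the number of probes that return is at most
\[
4M(2F+3Kd+d)\le8MF+16KMd\le8D+32Hd/K.
\]
Adding the eliminations gives at most $9D+32Hd/K$ attempts. Lemma~\ref{lem:probe}(b) completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:probe}}\label{sec:probe}

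Suppose inductively that $\theta^*\in\act$, so that the active action at a settled node is optimal.

If line 3 eliminates an action, the two returns are the exact $Q^*$ values of two distinct actions. The eliminated one is therefore not the unique maximizer. In line 4, all nodes after $w$ in the chosen episode are settled, so $q=Q^*(w,a)$. Since $w$ comes after $z$, the action $b=\sigma(\phi(w))$ differs from $a$. If $q'\ge q$, then $Q^*(w,b)\ge q'\ge Q^*(w,a)$, and $a$ is not optimal. Thus $\theta^*$ is never removed.

Let the $i$th elimination remove action $a_i$ at a node with feature $x_i$, and let $\theta_i$ be a policy that it deletes. One exists because $a_i$ was active. The triple $(x_i,a_i,\mu_{\theta^*}(x_i))$ distinguishes $\theta_i$ and $\theta^*$. No earlier such triple does, because neither policy takes $a_l$ at $x_l$ for $l<i$. This proves (a).

An episode of line 1 that meets no open node is optimal, and one that meets an open node ends line 1. Lines 2--6 use at most three more episodes and finish the attempt. This proves (b).

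If $\sigma$ agreed with $\mu_*$ on all of $S$, the episode of line 5 would be optimal from $w$ onward. Then $q'\ge q$ and $S$ would not be returned. This proves (c).

In the last attempt of probe $u$, the node $w$ is strictly deeper than $z$. So every node visited by an earlier probe that is open under $\act_u$ has depth less than $h_u$. This gives (d). For (e), the last node of $S_t$ has depth at least $h_t+|S_t|-1$ and is still open under $\act_{t+1}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:tester}}\label{sec:tester}

Here $k\ge2$. Put
\[
\ell:=\lfloor K/j\rfloor,\qquad m:=\min\{j,\ell\},\qquad p:=\frac m{2k},\qquad B:=(8A)^k.
\]
Then $1\le m\le k$, $m\ell\le k^2$, $p\le1/2$ and $M=B^2$. Call a segment \emph{short} if its length is at most $\ell$.

An \emph{expert} is specified by at most $j-1$ positions in $[MK]$ and an action for each of them. It labels a feature sequence from left to right. At the specified positions it uses the specified actions. Elsewhere it uses $\soa(U[Y],x)$, where $Y$ is its own labeling so far and $x$ is the current feature. The number of experts is at most $(2MKA)^K\le B^{3k^2}$, since $2KA\le B$.

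The tester keeps a set $E$ of experts, initially all of them, and the concatenation $X$ of the feature sequences of the short segments so far. Its predictor starts with $E':=E$. On receiving $x_i$, having answered $b_1,\dots,b_{i-1}$ to $x_1,\dots,x_{i-1}$, it acts as follows.
\begin{itemize}
\item If $i>\ell$, or if its earlier answers already contain $j$ deviations, it answers $0$ and leaves $E'$ unchanged.
\item Otherwise let $a=\soa(U[(x_1,b_1),\dots,(x_{i-1},b_{i-1})],x_i)$. Each expert in $E'$ votes for its label of the last entry of $(X,x_1,\dots,x_i)$. If at least $(1-p)|E'|$ experts vote for $a$, the answer is $a$. If not, the answer is the most frequent other vote, which is a deviation. In both cases $E'$ is replaced by the set of experts that voted for the answer.
\end{itemize}
When a short segment is returned, the tester removes from $E$ the final set $E'$ obtained on that segment, and appends the segment's features to $X$. It ignores other segments. After $M$ short segments it always chooses $\mathrm{SOA}_U$.

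On a short segment, $E'$ is updated at most $\ell$ times, and at most $m$ of these updates are deviations. Using $p^p\ge1/2$ and $1-p\ge4^{-p}$, the fraction of $E$ that is removed is at least
\[
(p/A)^m(1-p)^\ell\ \ge\ A^{-k}\,(p^p)^{2k}\,4^{-m\ell/(2k)}\ \ge\ A^{-k}4^{-k}2^{-k}=1/B.
\]
After $M$ short segments we thus have $|E|\le B^{3k^2}e^{-B}$. Since $k\le\ln B/\ln16$ and $(\ln B)^3\le27e^{-3}B$, we have $3k^2\ln B<B$. Hence $E$ is empty at that time.

Let $X^*$ be the final sequence $X$ labeled by $\mu_{\theta^*}$, and suppose that $\dL(U[X^*])>\dL(U)-j$. By~\eqref{eq:dev}, $X^*$ has at most $j-1$ deviations, so some expert $e^*$ produces exactly this labeling. Each short segment on its own, labeled by $\mu_{\theta^*}$, also has at most $j-1$ deviations. This follows from~\eqref{eq:dev}, because the policies agreeing with it include $U[X^*]$.

Consider the segment on which $e^*$ was removed. Every answer that updated $E'$ agreed with $e^*$, and hence with $\mu_*$. These answers therefore contain fewer than $j$ deviations, so they make up the whole segment. This contradicts Lemma~\ref{lem:probe}(c). \qed

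\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:proof-det}

A \emph{gadget} is a rooted tree of depth at most $H$ in which every internal vertex has a feature and one child for each action. It comes with a family of vertex-disjoint downward paths called \emph{traps}. Each trap runs from an internal vertex, its \emph{head}, to a leaf. Depths in a gadget are measured from its root, which has depth $0$. A map $f$ from features to actions \emph{follows} a trap if it selects the next vertex of the trap at each of the trap's internal vertices.

\begin{lemma}\label{lem:values}
There is a function $\beta$, depending only on $H$, with the following property. For every gadget and every $f$, the leaves can be given values in $[1/8,1/4)$ such that:
\begin{enumerate}
\item[(a)] from each vertex, $f$ leads to the unique leaf of largest value below that vertex;
\item[(b)] if $f$ does not follow a trap whose head has depth $i$, then the leaf of that trap has value $\beta(i)$.
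\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:values}. We first explain how to assemble gadgets into a system. The same assembly is used for Theorem~\ref{thm:rand}.

\paragraph{Assembling the system.}
Set
\[
m:=\min\{v-1,\lceil\lambda\rceil\},\qquad G:=\lfloor v/(m+1)\rfloor,\qquad H':=\lfloor H/2\rfloor.
\]
Among the shattered features, choose a padding feature $x_\circ$, a further $G-1$ routing features, and $G$ groups of $m$ features. This uses $G(m+1)\le v$ features. Gadget $g\in[G]$ will have depth at most $H'$ and use only group $g$. The restriction of $f$ to that group is the gadget's \emph{key}. Give its leaves the values of Lemma~\ref{lem:values}, and call the leaf to which $f$ leads from its root its \emph{prize}.

The states of the system are action histories. The system begins with a binary routing tree on actions $0$ and $1$, with $G$ leaves and depth $\lceil\log G\rceil\le H-H'$. Its internal vertices carry distinct routing features. Any other action at such a vertex leads to a leaf of value $1/8$. Gadget $g$ is attached at the $g$th routing leaf in lexicographic order.

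Raise the prize of each gadget $g$ to $1/2-g/(4G)\ge1/4$. Then choose one gadget, the \emph{winner}, and raise its prize to $1$. On routing features, let $f$ point toward the winner along the path to it, and let $f=0$ elsewhere.

Once a leaf is reached, all remaining steps show the feature $x_\circ$, and we set $f(x_\circ)=0$. The only reward is paid at the last step. It equals the value of the leaf, minus $1/(8H)$ for each nonzero action taken after the leaf.

Returns lie in $[0,1]$, and $f$ gives the unique optimal action at every node. In the gadgets this is Lemma~\ref{lem:values}(a), which remains true when the best leaf is raised. In the routing tree it follows from the order of the prizes, and after a leaf it follows from the penalty. By shattering, some policy in $\Theta$ agrees with $f$, so Assumption~\ref{ass} holds. Every episode that misses the winner's prize has regret at least $1/2$.

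\paragraph{The adversary.}
Fix a deterministic algorithm and let $n:=\min\{A^m-1,\lfloor H'/m\rfloor\}$. We build the gadgets while simulating $Gn$ episodes.

Consider one of the first $n$ episodes that enter a given gadget. It either reaches the leaf of an existing trap, or arrives at a vertex that has not yet been built. In the second case, show the $m$ features of the gadget in order, starting at that vertex. Make the vertex reached by the algorithm's $m$ actions a leaf, and declare the new path a trap. In both cases the leaf is given the value $\beta(i)$, where $i$ is the depth of the trap's head. The traps are vertex-disjoint. Each episode increases the depth of the gadget by at most $m$, so the depth stays at most $nm\le H'$.

To \emph{complete} a gadget, make all missing children leaves, or make the root a leaf if the gadget was never entered. Each trap is followed by exactly one key, and there are at most $n<A^m$ traps. Choose a key that follows none of them. By Lemma~\ref{lem:values}(b), the resulting leaf values agree with all the answers already given.

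When a gadget is entered for the $(n+1)$st time, complete it as a non-winner and answer according to the completed gadget from then on. After $Gn$ episodes, some gadget has been entered at most $n$ times. Make it the winner and complete all remaining gadgets. On the resulting system the algorithm repeats the simulated run, and it never reaches the winner's prize in these episodes. Its regret is at least $Gn/2$.

For $H\ge H_0$ we have $m\le H'$, so $\lfloor H'/m\rfloor\ge H'/(2m)$. If $m=\lceil\lambda\rceil$, then $A^m\ge H$ and $G\ge v/(4m)$, which gives $Gn\ge H'v/(8m^2)$ with $m\le2\lambda$. Otherwise $m=v-1$ and $v\le2\lambda$, which gives $n\ge\min\{A^{v-1}/2,\ H'v/(8\lambda^2)\}$. The theorem follows in both cases. \qed

\subsubsection{Proof of Lemma~\ref{lem:values}}\label{sec:values}

Give each trap the integer score $H-\mathrm{depth}(\text{head})\ge1$. For a vertex $u$, let $b(u)$ be the largest score of a trap whose leaf lies in the subtree of $u$, or $0$ if there is none. For a leaf $y$, let $t(y)$ be the highest vertex from which $f$ leads to $y$, possibly $y$ itself. Define
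\[
\mathrm{val}(y):=\begin{cases}
b(y),&\text{if $y$ ends a trap that $f$ does not follow},\\[2pt]
b(t(y))+\dfrac1{2+\mathrm{depth}(t(y))},&\text{otherwise}.
\end{cases}
\]
In both cases $\mathrm{val}(y)$ is at most the second expression.

For (a), it suffices to show that $\mathrm{val}(y)>\mathrm{val}(y')$ for every other leaf $y'$ below $t(y)$. The vertex $t(y')$ lies strictly below $t(y)$, since otherwise the path of $f$ from $t(y')$ to $y'$ would pass through $t(y)$ and end at $y$.

If $y$ is of the second kind, the claim follows from $b(t(y'))\le b(t(y))$ and the strict inequality of depths.

If $y$ is of the first kind, then $t(y)$ lies on its trap, because $f$ does not follow that trap. The leaf $y$ is not in the subtree of $t(y')$, since $f$ leads to $y$ from every vertex between $t(y)$ and $y$. So any trap ending in that subtree is a different trap. It avoids $t(y)$, and its head is therefore strictly below $t(y)$. Hence $b(t(y'))\le b(y)-1$, and $\mathrm{val}(y')<b(y)$.

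Finally, rescale by the increasing map $s\mapsto1/8+s/(8(H+1))$. The values then lie in $[1/8,1/4)$, and (b) holds by definition. \qed

\subsection{Proof of Theorem~\ref{thm:rand}}\label{sec:proof-rand}

We use the assembly of Section~\ref{sec:proof-det}, where now $m=\min\{v-1,\lceil\log H\rceil\}\ge5$. The gadgets are independent and random. Their keys are uniform and independent of everything else.

The traps must now be placed without knowing the agent's actions. We introduce the features one at a time and keep repeating the old ones. An agent that repeats its earlier actions is predictable, and an agent that changes one contradicts every key. We place traps for both behaviors.

\paragraph{A random gadget.}
Let the gadget's features be $x_1,\dots,x_m$. A \emph{cycle} consists of $m+1$ \emph{sweeps}. Sweep $i\le m$ shows $x_1,\dots,x_i$, and sweep $m+1$ shows $x_1,\dots,x_m$. A cycle has length $L=m(m+3)/2\le m^2$. Start with the complete binary tree whose levels show $C:=\lfloor H'/L\rfloor$ consecutive cycles.

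At each vertex $u$ where a cycle begins, independently draw a uniform triple
\[
(\tau,p,b)\in\{\text{odd},\text{even},\text{final}\}\times[m]\times\{0,1\}.
\]
A path from $u$ within this cycle is \emph{coherent} if it takes equal actions at equal features. Traps are placed as follows.
\begin{itemize}
\item If $\tau=\text{final}$, then for every coherent path through the whole cycle, its part in sweep $m+1$ is a trap.
\item Otherwise, there is a trap for every $i\in\{p,\dots,m\}$ of parity $\tau$ and every coherent path through sweeps $1,\dots,i-1$. The trap starts where that path ends. It passes coherently through sweep $i$, taking action $b$ at $x_i$. It continues coherently through $x_1,\dots,x_{p-1}$ in sweep $i+1$, and then takes the incoherent action at $x_p$.
\end{itemize}
The endpoint of each trap is made a leaf, and everything below it is deleted, including any later cycles. Leaves that do not end traps are called \emph{bottom leaves}.

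The traps are vertex-disjoint. Within a cycle, two traps starting in the same sweep have distinct heads at the same depth, and two traps starting in different sweeps have their internal vertices in different sweeps. Every internal vertex of a trap is reached coherently, whereas every endpoint is either reached incoherently or lies at the end of the cycle. So no deletion cuts another trap of the same cycle.

An odd or even trap takes both actions at $x_p$, so no key follows it. A final trap is followed by exactly one key.

Every string of $L$ actions played from $u$ runs into a trap leaf of this cycle with probability at least $1/(6m)$. For a coherent string, it suffices that $\tau=\text{final}$. Otherwise the first incoherent action occurs at some $x_{p'}$ in some sweep $i+1$, where $p'\le i\le m$. It then suffices that $\tau$ is the parity of $i$, that $p=p'$, and that $b$ is the string's action at $x_i$ in sweep $i$.

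\paragraph{One gadget.}
Set
\[
n:=\Big\lfloor\min\Big\{\frac{2^m}4,\ \frac C{24m}\Big\}\Big\rfloor,
\]
which is at least $8$ for $H\ge H_0$. Run the algorithm on the system with no winner, and fix a gadget $g$. We claim that its prize is reached within the first $n$ entries to it with probability at most $1/2$.

Condition on the algorithm's random bits and on the other gadgets with their keys. Consider a modified run in which every trap leaf of $g$ has the value $\beta(i)$, where $i$ is the depth of the trap's head. Stop this run when it reaches a bottom leaf of $g$ or finishes its $n$th episode in $g$. The modified run is independent of the key of $g$. The real run agrees with it until a bottom leaf, or the leaf of a trap followed by the key, is reached. The prize is a leaf of one of these two kinds.

The modified run reaches at most $n$ trap leaves of $g$. The key follows one of the corresponding traps with probability at most $n2^{-m}\le1/4$.

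Let $N$ be the number of distinct vertices of $g$ at which the modified run begins a cycle. At the first visit to such a vertex, its triple is independent of the past. The features shown are fixed until a leaf is reached, so the actions that the algorithm will play up to then are determined in advance. The episode therefore reaches a trap leaf of this cycle with conditional probability at least $1/(6m)$. Each episode reaches at most one leaf, so $\mathbb EN/(6m)\le n$. Reaching a bottom leaf requires $N\ge C$. By Markov's inequality this has probability at most $6mn/C\le1/4$, which proves the claim.

\paragraph{All gadgets.}
Let $T:=\lfloor Gn/4\rfloor$, and let $T_g$ count the entries to gadget $g$ during the first $T$ episodes on the system with no winner. The prize of $g$ is reached in these episodes with probability at most $1/2+\mathbb ET_g/n$. The average of this bound over $g$ is at most $3/4$.

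Now choose the winner uniformly. Doing so changes no observation until the winner's prize is reached. With probability at least $1/4$, all of the first $T$ episodes miss that prize. The expected regret is at least $T/8\ge Gn/64$, so some fixed system has at least this expected regret.

Finally, $n\ge c\min\{2^m,H/m^3\}$. If $m=\lceil\log H\rceil$, then $G\ge v/(4m)$ and $Gn\ge cHv/(4m^4)$. Otherwise $m=v-1$ and $v\le2\log H$, so $H/m^3\ge Hv/(16\log^4H)$. The theorem follows in both cases. \qed

\section{Conclusion and Discussions}

The two dimensions considered in~\cite{mou} account for different costs. The eluder dimension bounds the number of eliminations and enters the regret additively. The search for states at which eliminations can be made costs up to $H/\log^2H$ episodes, in order of magnitude, per unit of Littlestone dimension. For two actions and deterministic agents, both terms are tight in the worst case.

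We have not determined the logarithmic factor for randomized agents: our upper bound saves $\log^2H$, while our lower bound allows a saving of $\log^4H$. The joint dependence on $d$ and $D$ when $d<\log H$ also remains open, as does the question of attaining Theorem~\ref{thm:upper} in polynomial time with the elimination oracle of~\cite{mou}.

\appendix
\section*{Appendix}

Appendix~\ref{app:minimax} completes the proof of the minimax rates. Appendix~\ref{app:extreme} treats long horizons and thresholds.

\section{Proofs for the minimax rate}\label{app:minimax}

\subsection{Proof of Proposition~\ref{prop:additive}}

Choose a set $W$ of $D$ strings in $\{0,1\}^H$, each with at most $d$ ones. States and features are action histories. For $w\in W$, let $\mu_w(u)=1$ exactly when $u1$ is a prefix of $w$. By~\eqref{eq:size}, $\dE\le D-1$. The features along a path in a Littlestone tree are distinct, and each policy takes action $1$ on at most $d$ features. Considering the all-ones path gives $\dL\le d$.

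In the system indexed by $w$, the action string $w$ earns $1$ at the last step. Any other string earns its number of zeros divided by $2H$. The unique optimal action follows $w$ at prefixes of $w$ and is $0$ elsewhere, so Assumption~\ref{ass} holds with $\mu_w$.

Draw $w$ uniformly. Until $w$ is played, the run agrees with the run on the system in which every string earns its number of zeros divided by $2H$. So with probability at least $1/2$, the first $\lfloor D/2\rfloor$ episodes all miss $w$. Each of them then has regret at least $1/2$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

Theorem~\ref{thm:upper} gives the upper bound in (a). Since $\dL\le\dE$, it also gives the bound $O(HD/\log^2H)$ in (b). Trying every policy once and then repeating the best has regret at most $|\Theta|\le2^D$, by~\eqref{eq:size}.

For the lower bound in (b), apply Theorem~\ref{thm:det} to the space of Example~\ref{ex:table} with $v=D$.

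For (a), use the same space with $v=d$. Since $d\ge\log H$, we have $2^d/d\ge H/\log H$. Theorem~\ref{thm:det} therefore gives $\Omega(Hd/\log^2H)$, and Theorem~\ref{thm:rand} gives $\Omega(Hd/\log^4H)$ for randomized algorithms. Proposition~\ref{prop:additive} gives $\Omega(D)$ in both cases. The larger of two lower bounds is at least half their sum. \qed

\section{Proofs for long horizons and thresholds}\label{app:extreme}

\subsection{Proof of Proposition~\ref{prop:long}}

Choose any feature as $x_\circ$, and let $\Theta'$ be the set of policies that take the more common action there. By symmetry we may call this action $0$. Let $n:=\min\{|\Theta'|-1,\lfloor H/D\rfloor\}$.

Run the adversary of Section~\ref{sec:proof-det} for $n$ episodes, with a single gadget and no routing tree. Change only the way in which a new trap is built. As long as at least two policies of $\Theta'$ agree with all the actions taken on this trap, show a feature on which two of them differ. When one policy remains, end the trap.

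Each feature shown refines the partition induced by the earlier features of the trap, so a trap has at most $D$ internal vertices. The gadget thus has depth at most $nD\le H$. Each trap is followed by exactly one policy of $\Theta'$, so some $f\in\Theta'$ follows none of them. Complete the gadget with this $f$ and make it the winner. The regret is at least $n/2$. The matching upper bound comes from trying each policy once. \qed

\subsection{Proof of Proposition~\ref{prop:threshold}}

Repeated bisection shows that $\dL(\Theta)=\infty$. We show by backward induction on $h$ that the optimal action at a visited node $z$ of depth $h$ can be found in $2(H-h+1)$ episodes.

Let $x=\phi(z)$. Play two episodes through $z$. From $z$ onward, use the rule $y\mapsto\mathbf 1\{y\ge x\}$ in the first and the rule $y\mapsto\mathbf 1\{y>x\}$ in the second. They take different actions at $z$. By uniqueness, the one with the smaller return from $z$, or either one in a tie, is not the optimal continuation.

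Suppose this is the first episode. Let $x'$ be the largest feature smaller than $x$ that it met after $z$, or $-\infty$ if there is none. Every $\theta\in(x',x]$ produces this continuation, so $\theta^*\notin(x',x]$. If $x'=-\infty$, then $\mu_*(z)=0$. Otherwise $\mu_*(z)=\mu_{\theta^*}(x')$, and $x'$ is the feature of a deeper visited node, to which the induction hypothesis applies.

Suppose instead that it is the second episode. Let $x''$ be the smallest feature larger than $x$ that it met after $z$, or $+\infty$ if there is none. In the same way, $\theta^*\notin(x,x'']$. Either $x''=+\infty$ and $\mu_*(z)=1$, or $\mu_*(z)=\mu_{\theta^*}(x'')$ and the induction hypothesis applies.

Finding the optimal actions one at a time from the initial state takes at most $\sum_{h=1}^H2(H-h+1)=H(H+1)$ episodes. All later episodes repeat these actions and have no regret. \qed

\end{document}
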